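# Exact Safety of Approximate Output-Regulation Flows via Superlinear Barrier Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

The approximate output-regulation flow of Ren, Liu, Wang, Su and Shi replaces a control barrier function (CBF) quadratic program by multiplier dynamics with time constant $\tau$. Its known safety guarantee is an $O(\tau)$ bound on the constraint violation. This paper asks whether a fixed $\tau>0$ can give no violation at all while the state converges to an optimizer on the boundary. We prove that it can, from strictly safe initial states and for regular, possibly nonconvex, problems. It suffices to use the barrier function $\gamma s^{1+\delta}$ with $\delta$ of order $\tau$, and the error then decays like $t^{-c/\tau}$. This order is optimal: on a planar strongly convex program, for any continuously differentiable barrier functions, almost no safe trajectory near the solution decays like $t^{-q}$ with $q>2+1/\tau$. For linear barrier functions with gain below an explicit threshold, the violation is at most $e^{-c/\tau}$, and a matrix exponential determines the exponent. Finally, one extra term in the multiplier update gives exact safety together with exponential convergence.

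## 1. Introduction

An optimization flow whose state is applied to a physical system should satisfy its inequality constraints at all times. The safe gradient flow [2] achieves this with a CBF quadratic program [4]. The inequality-CBF-filtered output-regulation (ICBF-OR) flow of Ren et al. [1] filters only the inequalities and treats the equalities by proportional–integral (PI) feedback.

The quadratic program can be avoided by evolving its multiplier on a fast time scale $\tau$. This gives the recursive safe monotone flow [3] and the approximate (A-ICBF-OR) flow of [1]. With a linear barrier function, the latter is a continuous-time form of the PI multiplier updates used in constrained learning [5–7]. The available safety guarantees are approximate: practical safety in [3], and a violation of order $\tau$ in [1]. Two-time-scale safety filters for general plants are studied in [8–10]. Exact safety is recovered in [1, 8] by a constant margin, which keeps the state away from an optimizer on the boundary.

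The platoon simulation in [1] suggests that more is true. No violation is observed there at $\tau=0.05$, and the initial state is moved to the boundary to display the $O(\tau)$ law. We therefore ask: *can the A-ICBF-OR flow be exactly safe for all time, with fixed $\tau>0$ and without tightening?* Closeness to the exact flow cannot decide this, because the slack of the exact flow tends to zero.

Our contributions are as follows.

- A slightly superlinear barrier function makes the A-ICBF-OR flow exactly safe and convergent to the exact Karush–Kuhn–Tucker (KKT) point, at rate $t^{-c/\tau}$. For convex programs with a regular solution, this holds from any compact set of strictly safe states.
- The order $1/\tau$ of this exponent cannot be improved by any choice of continuously differentiable barrier functions, even if they differ between constraints and depend on $\tau$.
- For linear barrier functions and strictly safe starts, the violation is always $o(\tau)$. We give conditions under which it is zero, exponentially small, or a higher power of $\tau$, with sharp exponents.
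- A margin proportional to the current residual gives exact safety and exponential convergence without moving the equilibria.

Section 2 states the setting. Sections 3–6 present the four results in this order, Section 7 works out examples, and Section 8 concludes. The appendices contain the proofs.

*Notation:* Vector inequalities are componentwise, $\mathbf 1$ is the all-ones vector, and $\|\cdot\|$ is the Euclidean norm. For $\lambda\ge0$, the $j$th entry of $[s]^+_\lambda$ is $s_j$ if $\lambda_j>0$ and $\max\{s_j,0\}$ otherwise. Differential inequalities hold almost everywhere. The positive constants $c,C$ may change from line to line.

## 2. Problem Formulation and Preliminaries

### 2.1 The Exact and Approximate Flows

Consider
$$\min_{x\in\mathbb R^n}f(x)\quad\text{s.t.}\quad h(x)=0,\quad g(x)\le0,\tag{1}$$
where $f$, $h:\mathbb R^n\to\mathbb R^p$ and $g:\mathbb R^n\to\mathbb R^m$ are $C^2$. Let $H,G$ be the Jacobians of $h,g$, and let $\mathcal L=f+z^\top h+\lambda^\top g$. For symmetric gains $K_p,K_i\succ0$, put
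$$v_{\rm nom}=-\nabla f-H^\top(z+K_ph).$$
The barrier function $\alpha$ acts componentwise through locally Lipschitz, strictly increasing functions that vanish at zero. The CBF quadratic program is
$$v^\star(x,z)=\arg\min_v\{\tfrac12\|v-v_{\rm nom}\|^2:\ Gv\le\alpha(-g)\}.\tag{2}$$
The ICBF-OR and A-ICBF-OR flows of [1] are, respectively,
$$\dot x=v^\star(x,z),\qquad\dot z=K_ih,\tag{3}$$
$$\dot x=v:=v_{\rm nom}-G^\top\lambda,\qquad\dot z=K_ih,\qquad\tau\dot\lambda=[Gv-\alpha(-g)]^+_\lambda.\tag{4}$$
Solutions are absolutely continuous. System (4) is a projected dynamical system with locally Lipschitz data, so it has unique maximal solutions [15]. We write $\xi=(x,z,\lambda)$ and define the peak violation
$$\mathcal V=\sup_{t\ge0}\ \max_j\ \max\{g_j(x(t)),0\}.$$
A solution is *safe* if $\mathcal V=0$.

Let $\Omega=\{(x,z):g(x)<0\}$. By the comparison lemma, solutions of (3) that start in $\Omega$ stay there. The multipliers of (2) are the minimizers over $\lambda\ge0$ of
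$$W(x,z,\lambda)=\tfrac12\|v_{\rm nom}-G^\top\lambda\|^2+\lambda^\top\alpha(-g).\tag{5}$$
They satisfy $\lambda^\top\alpha(-g)=(v_{\rm nom}-v^\star)^\top v^\star\le\|v_{\rm nom}\|^2/4$, so they are locally bounded on $\Omega$.

Except in Section 4, we fix $\gamma>0$ and use for every constraint the function
$$\alpha_\delta(s)=\gamma|s|^\delta s,\qquad0\le\delta\le1.$$
The case $\delta=0$ is the usual linear barrier function.

### 2.2 Assumptions

Fix a KKT triple $\xi^\star=(x^\star,z^\star,\mu^\star)$ with nonempty active set $\mathcal A$. Put
$$A=G_{\mathcal A}(x^\star),\qquad H^\star=H(x^\star),\qquad R^\star=\nabla^2_{xx}\mathcal L(\xi^\star)+H^{\star\top}K_pH^\star .$$

**Assumption 1 (Regularity).** The rows of $A$ and $H^\star$ are jointly linearly independent, $\mu^\star_{\mathcal A}>0$, and $R^\star$ is positive definite on $\ker A$.

Let the columns of $N$ be an orthonormal basis of $\ker A$. Then $B=H^\star N$ has full row rank. The linearized motion along the active constraints has matrix
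$$J=\begin{bmatrix}-N^\top R^\star N&-B^\top K_i\\ B&0\end{bmatrix}.$$
It is Hurwitz, by LaSalle's principle applied to the quadratic form with matrix $\operatorname{diag}(I,K_i)$. Let $-\beta<0$ be the largest real part of its eigenvalues. If $\ker A=\{0\}$, then $J$ is empty and we set $\beta=\infty$.

Fix also $\delta_0\in[0,1]$ and a compact set $\mathcal C\subset\Omega\times\mathbb R^m_{\ge0}$ of initial states.

**Assumption 2 (Attraction under the exact flow).** With $\alpha=\alpha_{\delta_0}$, every maximal solution of (3) starting in the $(x,z)$-projection of $\mathcal C$ is defined on $[0,\infty)$ and converges to $(x^\star,z^\star)$.

**Proposition 1 (Convex programs).** If $f$ and all $g_j$ are convex and $h$ is affine, then Assumption 1 implies Assumption 2 with $\delta_0=0$, for every $\mathcal C$ and every $\gamma>0$.

**Remark 1.** The initial multiplier need not solve (2), and no rank condition is imposed away from $x^\star$. Strict initial safety is needed in this generality: if $g_j(x(0))=0$, $\lambda(0)=0$ and $v_{\rm nom}$ points outward, then (4) violates the constraint immediately. The joint independence in Assumption 1 is stronger than the separate rank conditions of [1]; see Remark 3.

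## 3. Exact Safety with Superlinear Barrier Functions

Our first result changes nothing in (4) except the choice of $\alpha$.

**Theorem 1 (Exact safety).** Let Assumptions 1 and 2 hold, and suppose that $\delta_0>0$ or $\gamma<\beta$. There are $c,C>0$ with the following property. If
$$\delta\in(0,1],\qquad|\delta-\delta_0|\le c,\qquad0<\tau\le c\,\delta,$$
then every solution of (4) with $\alpha=\alpha_\delta$ and $\xi(0)\in\mathcal C$ satisfies, for all $t\ge0$,
$$g(x(t))<0,\qquad\|\xi(t)-\xi^\star\|\le C\left(1+\tfrac12\gamma\delta t\right)^{-1/\delta}.\tag{6}$$

For $\delta_0=0$ and small $\tau$, the choice $\delta=\tau/c$ gives the rate $t^{-c/\tau}$. The bound in (6) is at most $Ce^{-\gamma t/4}$ until time $2/(\gamma\delta)$. Thus the algebraic tail begins only after the error is exponentially small in $1/\tau$.

**Remark 2.** The lag of the multiplier couples the slacks of the active constraints with relative strength $O(\tau)$. Under a linear barrier function the ratios of these slacks have no restoring force, so the coupling can push one slack through zero. Under $\alpha_\delta$, larger slacks decay relatively faster. This restores the ratios with strength of order $\delta$.

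## 4. A Speed Limit for Safe Trajectories

For the exact flow, every locally Lipschitz barrier function gives safety; see [14] for the sharp condition. We now show that for every $\tau>0$, safety restricts the choice much more. Consider
$$\min_{x\in\mathbb R^2}\ x_1^2-x_1x_2+x_2^2-x_1-x_2\quad\text{s.t.}\quad x_1\le0,\quad x_2\le0.\tag{7}$$
Here $x^\star=0$, $\mu^\star=\mathbf 1$ and $\beta=\infty$, so Proposition 1 and Theorem 1 apply.

Let $\mathcal Z\subset\mathbb R^4$ be the set of initial states whose solutions under (4) are safe and keep $\lambda(t)>0$. Every safe solution that converges to $(x^\star,\mu^\star)$ enters $\mathcal Z$. For initial states near $(x^\star,\mu^\star)$, the condition $\lambda(t)>0$ holds automatically.

**Theorem 2 (Speed limit).** Apply (4) to (7), with any $\tau>0$ and any $C^1$ barrier functions $\alpha_1,\alpha_2$ for the two constraints.

(a) For Lebesgue-almost every initial state in $\mathcal Z$,
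$$\lim_{t\to\infty}t^q\|x(t)-x^\star\|=\infty\qquad\text{for all }q>2+1/\tau .$$

(b) The set $\mathcal Z$ is null if $\alpha_1'(0)+\alpha_2'(0)>0$. It is also null if both functions equal $\gamma|s|^\delta s$ with $\delta<\tau/(1+2\tau)$. In these cases, almost every solution starting near $(x^\star,\mu^\star)$ violates a constraint at arbitrarily large times.

Hence the requirement $\tau\le c\delta$ and the exponent $c/\tau$ in Theorem 1 are both optimal up to constant factors. The convergence theorems of [1] assume $\alpha_j'(0)>0$. By (b), no barrier functions in that class make a set of positive measure near the solution of (7) safe.

**Remark 3.** Joint independence matters for Theorem 1. Take $f=-x_1-x_2$, $h=x_1+x_2$, $g=x$ and $K_p=K_i=1$, for which the separate rank conditions of [1] hold. While $\lambda>0$, the slack $b=-x$ obeys
$$\tau\ddot b+\dot b+\tau\mathbf 1\mathbf 1^\top(\dot b+b)+\alpha_\delta(b)=0 .$$
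For $\delta>0$, the leading eigenvalue at the origin is a simple zero, with $b\propto(1,-1)$. Step 2 of Appendix D then shows that almost every solution of this equation leaves the nonnegative quadrant.

## 5. Constraint Violation with Linear Barrier Functions

We next determine the size of the violation when $\delta=0$. If $\gamma<\beta$, define
$$R_\gamma=R^\star-\gamma I-\gamma^{-1}H^{\star\top}K_iH^\star .$$
The matrix $N^\top R_\gamma N$ is nonsingular, because $-\gamma$ is not an eigenvalue of $J$. So there is a unique matrix $P$ with $AP=I$ and $N^\top R_\gamma P=0$. Put
$$M=P^\top R_\gamma P,\qquad\text{so that}\qquad R_\gamma P=A^\top M.\tag{8}$$
The symmetric matrix $M$ is indexed by the active constraints. It equals $(AR_\gamma^{-1}A^\top)^{-1}$ when $R_\gamma$ is invertible.

**Theorem 3 (Violation law).** Let Assumptions 1 and 2 hold with $\delta_0=0$, and consider (4) with $\alpha(s)=\gamma s$.

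(a) If $\gamma<\beta$, there is $c>0$ such that $\mathcal V\le e^{-c/\tau}$ for all $\tau\le c$ and $\xi(0)\in\mathcal C$. If, in addition, $|\mathcal A|=1$ or all off-diagonal entries of $M$ are positive, then $c$ can be chosen so that $\mathcal V=0$.

(b) Let $\gamma<\beta$. Fix $\xi(0)\in\mathcal C$ for which (3) has a unique solution $(\bar x,\bar z)$. The limit $\bar u=\lim_{t\to\infty}-e^{\gamma t}g_{\mathcal A}(\bar x(t))$ exists and is positive. Define
$$\sigma_-=\inf\{\sigma\ge0:\min_j(e^{\sigma M}\bar u)_j\le0\},\qquad\sigma_+=\inf\{\sigma\ge0:\min_j(e^{\sigma M}\bar u)_j<0\}.$$
Then, with $\inf\emptyset=\infty$ and $\log0=-\infty$,
$$-\sigma_+\le\liminf_{\tau\to0}\tau\log\mathcal V\le\limsup_{\tau\to0}\tau\log\mathcal V\le-\sigma_-.\tag{9}$$
If $\sigma_-=\infty$ and the largest eigenvalue of $M$ is simple with a positive eigenvector, then $\mathcal V=0$ for all small $\tau$.

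(c) If $\gamma\ge\beta$, then $\mathcal V=o(\tau^q)$ uniformly on $\mathcal C$, for every $q<\gamma/(\gamma-\beta)$. For $\gamma=\beta$ this means every $q$.

In particular, if the curve $e^{\sigma M}\bar u$ crosses the boundary of the positive orthant at its first contact $\sigma_-$, then $\mathcal V=\exp(-(\sigma_-+o(1))/\tau)$. Section 7.2 shows that the exponent in (c) is attained. The condition $\gamma<\beta$ is analogous to choosing a CBF gain slower than an observer [11]. Here it does not by itself give safety, as (7) shows.

## 6. Exact Safety with Exponential Convergence

In (4), each multiplier is driven only by its own constraint value and the derivative of that value. The speed limit disappears if the multipliers share one scalar. Let $r=(\|v\|^2+\|h\|^2)^{1/2}$, and replace the last equation of (4) by
$$\tau\dot\lambda=[Gv-\alpha(-g)+\theta r\mathbf 1]^+_\lambda,\qquad\theta\ge0.\tag{10}$$
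Since $r=0$ at any equilibrium, the equilibria are unchanged. Tilting a direction inward by an amount that vanishes with the direction is a classical device [12], and is used in [13] within an exactly solved subproblem. Here it compensates for the lag of the multiplier.

**Theorem 4 (Residual margin).** Let Assumptions 1 and 2 hold with $\delta_0=0$. Use (10) with $\alpha(s)=\gamma s$ and $\theta=\sqrt\tau$. For every $\beta'\in(0,\min\{\gamma,\beta\})$ there are $c,C>0$ such that, for all $\tau\le c$, $\xi(0)\in\mathcal C$ and $t\ge0$,
$$g(x(t))<0,\qquad\|\xi(t)-\xi^\star\|\le Ce^{-\beta't}.$$

Table 1 compares the designs.

**Table 1.** Guarantees for small $\tau$.

| Design | Peak violation | Convergence |
|---|---|---|
| Linear barrier, bound of [1] | $O(\tau)$ | exponential |
| Constant tightening [1] | $0$ | to a displaced point |
| Linear barrier, $\gamma>\beta$ | $\le\tau^{\gamma/(\gamma-\beta)-o(1)}$ | exponential |
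| Linear barrier, $\gamma<\beta$ | $\le e^{-c/\tau}$ | exponential |
| $\alpha_\delta$ with $\delta=\tau/c$, $\gamma<\beta$ | $0$ | $t^{-c/\tau}$ |
| Residual margin (10) | $0$ | exponential |

## 7. Examples

### 7.1 Exponentially Small Violation

For (7) with $\alpha(s)=s$, we have $M=\begin{bmatrix}1&-1\\-1&1\end{bmatrix}$. From $x(0)=(-0.3,-0.1)$, both constraints of (2) bind for all time, so $\bar u=(0.3,0.1)$ and
$$e^{\sigma M}\bar u=0.2\,(1,1)+0.1\,e^{2\sigma}(1,-1).$$
Thus $\sigma_\pm=\frac12\log2$ and $\mathcal V=2^{-(1+o(1))/(2\tau)}$. The violation is positive for every small $\tau$, but first occurs at a time of order $1/\tau$.

### 7.2 Power-Law Violation

Let $f=x_1^2-x_1x_2+x_2^2-x_1$ and $g=x_1$, so that $\beta=2$. Take $\alpha(s)=\gamma s$ with $\gamma>2$, and start from $x(0)=(-\epsilon,0)$, $\lambda(0)=1$ with $\epsilon>0$ small. Then $\lambda$ stays positive and (4) is linear, with characteristic equation
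$$(\tau s^2+(1+2\tau)s+\gamma)(s+2)=\tau s .$$
Solving it gives
$$x_1(t)=-(\epsilon+o(1))e^{-(\gamma+O(\tau))t}+\Big(\tfrac{2\epsilon}{(\gamma-2)^2}+o(1)\Big)\tau e^{-(2+O(\tau))t}+O(\tau)e^{-t/(2\tau)}.$$
Hence $\mathcal V$ has exact order $\tau^{\gamma/(\gamma-2)}$.

### 7.3 Platoon Coordination

In the six-vehicle example of [1], the centroid dynamics decouple from the gaps, so we restrict the problem to $\mathbf 1^\perp\subset\mathbb R^6$. Let $\Delta$ be the incidence matrix of the path graph. The five constraints $(\Delta x)_i^2\le4$ are active. Therefore $A=4\Delta$, $\beta=\infty$, and
$$M=\tfrac{1-\gamma}{16}(\Delta\Delta^\top)^{-1}+\tfrac18\operatorname{diag}(\mu^\star_{\mathcal A}).$$
All entries of $(\Delta\Delta^\top)^{-1}$ are positive. Exact solutions are unique, since the binding gradients in (2) are independent.

On any set $\mathcal C$ satisfying Assumption 2, Theorem 3 gives exact safety for $\gamma<1$ and small $\tau$. For the value $\gamma=1$ used in [1], $M$ is diagonal, so $\mathcal V=o(e^{-C/\tau})$ for every $C$. This agrees with the reported simulation, although it does not certify the particular value $\tau=0.05$.

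## 8. Conclusion

A fixed multiplier lag is compatible with exact safety and exact optimality. Within the A-ICBF-OR family, the worst-case price is an algebraic tail with exponent of order $1/\tau$, and one shared residual signal removes it. Our thresholds on $\tau$ come from compactness arguments and are not explicit. Explicit thresholds, degenerate KKT points and discrete-time versions remain to be treated.

## Appendix A. Proof of Proposition 1

We combine the Lyapunov function of [1] with the usual primal–dual distance. Along a solution of (3), let $\lambda$ be a multiplier of (2) and put $\pi=-\lambda^\top g\ge0$. Complementarity gives $\lambda^\top Gv^\star=\gamma\pi$.

The function $V=\min_{\lambda\ge0}W+\frac12h^\top K_ih\ge0$ is locally Lipschitz on $\Omega$. At almost every time, its derivative can be computed with $\lambda$ frozen at a minimizer. By convexity,
$$\dot V=-v^{\star\top}(\nabla^2_{xx}\mathcal L+H^\top K_pH)v^\star-\gamma\lambda^\top Gv^\star\le-\gamma^2\pi .$$
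Let $U=\frac12\|x-x^\star\|^2+\frac12(z-z^\star)^\top K_i^{-1}(z-z^\star)$. Convexity and $H(x-x^\star)=h$ give
$$\dot U\le-E(x)+\pi,\qquad E(x):=f(x)-f(x^\star)+z^{\star\top}h+h^\top K_ph .$$
On $\{g\le0\}$ we have $f+z^{\star\top}h\ge\mathcal L(x,z^\star,\mu^\star)\ge f(x^\star)$. So $E\ge0$ there, with equality only at optimizers. Assumption 1 makes $x^\star$ the unique optimizer.

Thus $\frac d{dt}(U+2V/\gamma^2)\le-E-\pi$. The solution is bounded and forward complete, and $E$ and $\pi$ are integrable. Since $\|v^\star\|\le\|v_{\rm nom}\|$ is bounded, Barbalat's lemma gives $x\to x^\star$.

For large $t$, the inactive multipliers are at most $C\pi\le CV/\gamma$. The active ones are then bounded, by independence of their gradients. Hence $\|N^\top G^\top\lambda\|\le C\pi+o(1)$. Integrate $N^\top\dot x=N^\top(v_{\rm nom}-G^\top\lambda)$ over $[t,t+1]$, and use $\dot z\to0$ and $N^\top\nabla f(x^\star)=-B^\top z^\star$. This gives $B^\top(z(t)-z^\star)\to0$, so $z\to z^\star$. ∎

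## Appendix B. Estimates for Small Time Constants

Assumptions 1 and 2 are in force. We treat (4) as the case $\theta=0$ of (10). A sequence of solutions $\xi_k$ is *admissible* if
$$\xi_k(0)\in\mathcal C,\qquad\tau_k\to0,\qquad\delta_k\to\delta_0,\qquad0\le\theta_k\le\sqrt{\tau_k}.$$
We often omit $k$. Constants do not depend on $k$, and estimates are asserted for large $k$. Put
$$s=Gv-\alpha(-g)+\theta r\mathbf 1,\qquad w=[s]^+_\lambda=\tau\dot\lambda .$$
Then
$$s\le w,\qquad\lambda^\top s=\lambda^\top w,\qquad s^\top w=\|w\|^2.\tag{11}$$

The first lemma is a Tikhonov-type statement that needs no rank condition.

**Lemma 1 (Finite horizon).** Every admissible sequence has a subsequence with the following properties. On each bounded time interval, $\xi_k$ is defined and uniformly bounded for large $k$, and $(x_k,z_k)$ converges uniformly to a solution $(\bar x,\bar z)$ of (3) with $\alpha=\alpha_{\delta_0}$. If $t_k\to t>0$, every limit point of $\lambda_k(t_k)$ is a multiplier of (2) at $(\bar x(t),\bar z(t))$.

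*Proof.* First consider a bounded interval starting at $0$ on which $(x,z)$ stays in a compact set $\mathcal D\subset\Omega$. There $\alpha(-g)\ge2a_0\mathbf 1$ and $\|v_{\rm nom}\|\le a_1$ for some $a_0,a_1>0$. While $\theta r\le a_0$,
$$\tau\lambda^\top\dot\lambda=(v_{\rm nom}-v)^\top v-\lambda^\top(\alpha(-g)-\theta r\mathbf 1)\le a_1^2/4-a_0\|\lambda\|.$$
Take a ball about zero, of radius greater than $a_1^2/(4a_0)$, that contains the initial multipliers. For $\lambda$ in this ball $r$ is bounded, so $\theta r\le a_0$ for large $k$. Hence $\lambda$ stays in the ball.

Since $\nabla_\lambda W=-s+\theta r\mathbf 1$ and $\theta^2\le\tau$, (11) gives
$$\dot W\le-\|w\|^2/\tau+C\theta\|w\|/\tau+C\le-\|w\|^2/(2\tau)+C.\tag{12}$$
As $W\ge0$, we get $\int\|w\|^2dt=O(\tau)$. Along a subsequence, $(x_k,z_k)$ converges uniformly and $w_k(t)\to0$ for almost every $t$. At such $t$, (11) shows that every limit point of $\lambda_k(t)$ satisfies the KKT conditions of (2). So $v_k(t)\to v^\star(\bar x(t),\bar z(t))$, and the limit solves (3) by dominated convergence.

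Now exhaust $\Omega$ by compact sets $\mathcal D_i\subset\operatorname{int}\mathcal D_{i+1}$ whose interiors contain the projection of $\mathcal C$. Stop the $k$th solution at the earlier of time $i$ and its exit from $\mathcal D_i$. Along a diagonal subsequence, these times converge to limits $t_i$, and the stopped solutions converge to one solution of (3) on $[0,\sup_it_i)$. By Assumption 2, it extends to $[0,\infty)$ inside $\Omega$. If $\sup_it_i$ were finite, a compact arc of this solution would meet $\partial\mathcal D_i$ for all large $i$, which is impossible.

Finally, let $\bar W(t)=\min_{\lambda\ge0}W(\bar x(t),\bar z(t),\lambda)$, which is upper semicontinuous. For almost every $t'<t$, (12) gives $\limsup_kW(\xi_k(t_k))\le\bar W(t')+C(t-t')$. Letting $t'\uparrow t$ shows that limit points of $\lambda_k(t_k)$ minimize $W$. ∎

We pass to this subsequence from now on. In particular, **on every fixed bounded interval, $g(x_k(t))<0$ for large $k$.** Put
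$$b=-g_{\mathcal A}(x),\qquad\varrho=\|b\|_\infty,\qquad\chi=(N^\top v,h).$$

**Lemma 2 (Terminal phase).** Fix $\beta_1\in(0,\beta)$. There are constants $T,K,C$ and a Euclidean norm $X=|\chi|$ such that the following holds for large $k$ and $t\ge T$. The inactive constraints hold strictly and have zero multipliers, the active multipliers are positive, $\varrho\le1$, and
$$\|w\|\le K\tau r,\qquad\|\xi-\xi^\star\|\le C(r+\varrho),\tag{13}$$
$$r\le C(X+\alpha(\varrho)),\qquad\dot X\le-\beta_1X+C\alpha(\varrho).\tag{14}$$
Moreover, $\xi_k(t)\to\xi^\star$ uniformly in $k$. If all $\delta_k=0$, then $r+\varrho=O(e^{-\beta't})$ uniformly in $k$, for every $\beta'<\min\{\gamma,\beta_1\}$.

*Proof.* *Step 1: Local equations.* Near $\xi^\star$, the active multipliers are positive, while $g_j<0$ and $s_j\le-c$ for $j\notin\mathcal A$. Inactive multipliers that are zero therefore stay zero. Work in a small compact neighborhood $\mathcal N$ of $\xi^\star$ in the subspace where they vanish, and drop the inactive rows of $G,\lambda,w$.

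By Assumption 1, the map $\xi\mapsto(v,h,b)$ has a nonsingular Jacobian at $\xi^\star$. This gives the second bound in (13). With $R=\nabla^2_{xx}\mathcal L(x,z+K_ph,\lambda)+H^\top K_pH$, we have in $\mathcal N$
$$\dot v=-Rv-H^\top K_ih-G^\top w/\tau,\qquad\dot h=Hv,\qquad\dot b=-Gv=-\alpha(b)+\theta r\mathbf 1-w.\tag{15}$$

*Step 2: The multiplier lag.* Choose $a_0>0$ with $GG^\top\succeq3a_0I$ on $\mathcal N$. Differentiating $w=Gv-\alpha(b)+\theta r\mathbf 1$ gives $\dot w=-GG^\top w/\tau+O(r)+\theta\dot r\mathbf 1$. Hence, for some $C_1$ and large $k$,
$$|\dot r|\le C_1(r+\|w\|/\tau),\qquad\tfrac d{dt}\|w\|\le-2a_0\|w\|/\tau+C_1r .$$
Set $K=(C_1+2)/a_0$ and $\phi=\|w\|-K\tau r$. Once $KC_1\tau\le\min\{a_0,1\}$,
$$\dot\phi\le-a_0\|w\|/\tau+(C_1+1)r=-a_0\phi/\tau-r.\tag{16}$$
So the inequality $\phi\le0$ is preserved in $\mathcal N$. The same $K$ works for smaller $\mathcal N$.

*Step 3: Tangential motion.* Suppose $\phi\le0$. Let $\eta$ denote a number that can be made arbitrarily small by shrinking $\mathcal N$ and increasing $k$. Then
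$$\|Av-\alpha(b)\|=\|(A-G)v+w-\theta r\mathbf 1\|\le\eta r .$$
Since $v=NN^\top v+A^\top(AA^\top)^{-1}Av$, this gives the first bound in (14). Also $\|N^\top G^\top w/\tau\|\le\eta r$, because $AN=0$ and $\|w\|/\tau\le Kr$. Therefore (15) yields
$$\|\dot\chi-J\chi\|\le C\alpha(\varrho)+C\eta\|\chi\|.$$
Choose the norm $|\cdot|$ so that $J$ contracts at a rate greater than $\beta_1$, and then take $\eta$ small. This gives the second bound in (14).

Because $\alpha$ is odd, (15) also gives
$$|\dot\varrho+\alpha(\varrho)|\le\|\dot b+\alpha(b)\|_\infty\le(K\tau+\theta)r.\tag{17}$$
For small fixed $\epsilon>0$, it follows that
$$\tfrac d{dt}(\varrho+\epsilon X)\le-(1-C\epsilon-C\sqrt\tau)\,\alpha(\varrho)-(\epsilon\beta_1-C\sqrt\tau)X.\tag{18}$$
Also $\|\xi-\xi^\star\|\le C_\epsilon(\varrho+\epsilon X)$. So a solution in $\mathcal N$ that has $\phi\le0$ and is sufficiently close to $\xi^\star$ never leaves $\mathcal N$. It converges uniformly in $k$, since $\alpha(\varrho)\ge\gamma\varrho^2$. For $\delta=0$, (18) with small $\epsilon$ gives the stated exponential rate.

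*Step 4: Entry.* Near $(x^\star,z^\star)$, program (2) has a unique multiplier. Its active part is $(GG^\top)^{-1}(Gv_{\rm nom}-\alpha(b))$ and its inactive part is zero. Append it to $(\bar x,\bar z)$ to obtain $\bar\xi(t)\to\xi^\star$.

Choose $T$ so that $\bar\xi(t)$ is sufficiently close to $\xi^\star$ for $t\ge T-2$. By Lemma 1, $\xi_k\to\bar\xi$ uniformly on $[T-2,T]$. Positive inactive multipliers decrease there at rate at least $c/\tau$, so they vanish on $[T-1,T]$. On that interval $r\ge c>0$, because $Gv=\alpha(b)>0$ along $\bar\xi$. By (16),
$$\phi(T)\le Ce^{-a_0/\tau}-c\tau<0 .$$
Steps 2 and 3 now apply for all $t\ge T$. ∎

**Lemma 3 (Reduced slack dynamics).** Suppose $\theta_k=0$, and $\delta_0>0$ or $\gamma<\beta$. Then $T$ can be chosen so that, for large $k$ and $t\ge T$,
$$\varrho>0,\qquad r\le C\alpha(\varrho),\qquad|\dot\varrho+\alpha(\varrho)|\le\|\dot b+\alpha(b)\|_\infty\le C\tau\alpha(\varrho).\tag{19}$$

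*Proof.* We have $\alpha'(\varrho)=\gamma(1+\delta)\varrho^\delta$. In either case we can choose $\gamma_1<\beta_1<\beta$, and then $T$, so that $\alpha'(\varrho)\le\gamma_1$ for $t\ge T$ and large $k$. Put $\beta_2=(\gamma_1+\beta_1)/2$. For a large fixed $\Lambda$ and large $k$, (14) and (17) give
$$\begin{aligned}\tfrac d{dt}(X-\Lambda\alpha(\varrho))&\le-(\beta_1-C\Lambda\tau)X+(C+\Lambda\gamma_1+C\Lambda\tau)\alpha(\varrho)\\&\le-\beta_2(X-\Lambda\alpha(\varrho)).\end{aligned}$$
Since $\varrho_k(T)$ has a positive limit, we may also take $\Lambda$ so large that $X\le\Lambda\alpha(\varrho)$ at time $T$. This inequality then persists, and (14) and (17) give the two upper bounds. Finally, $|\dot\varrho|\le C\varrho$ implies $\varrho>0$. ∎

## Appendix C. Proof of Theorem 1

Suppose the theorem fails with $c=1/k$ and $C=k$ for every $k$. The offending solutions form an admissible sequence with $\tau_k/\delta_k\to0$. Apply Lemmas 1–3. All constraints hold strictly on $[0,T]$, and the inactive ones do so afterwards.

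Since $b_k(T)$ has a positive limit, there is $\kappa\in(0,\frac12]$ with $b_j(T)\ge\kappa\varrho(T)$ for all $j\in\mathcal A$ and large $k$. Whenever $b_j\le\kappa\varrho$, we have $\alpha(b_j)\le\kappa^{1+\delta}\alpha(\varrho)$. Then (19) gives
$$\tfrac d{dt}(b_j-\kappa\varrho)\ge\big(\kappa(1-\kappa^\delta)-2C\tau\big)\alpha(\varrho)\ge\big(\kappa\delta/2-2C\tau\big)\alpha(\varrho)\ge0,$$
where we used $1-2^{-\delta}\ge\delta/2$ on $[0,1]$. Hence $b_j\ge\kappa\varrho>0$ for all $t\ge T$.

Also $\dot\varrho\le-\frac12\gamma\varrho^{1+\delta}$ and $\varrho(T)\le1$. So for $t\ge T$,
$$\varrho(t)\le\big(1+\tfrac12\gamma\delta(t-T)\big)^{-1/\delta}\le e^{\gamma T/2}\big(1+\tfrac12\gamma\delta t\big)^{-1/\delta}.$$
By (13) and (19), $\|\xi-\xi^\star\|\le C\varrho$ there. On $[0,T]$ the solutions are uniformly bounded and $(1+\frac12\gamma\delta t)^{-1/\delta}\ge e^{-\gamma T/2}$. Thus (6) holds for all large $k$ with one constant, a contradiction. ∎

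## Appendix D. Proof of Theorem 2

Here $\tau$ is fixed and constants may depend on it. Step 2 is the classical invariant-cone argument [16]. Step 3 follows the idea of Perron-type theorems for nonnegative solutions [17]. We give both in full.

*Step 1: Coordinates.* Put
$$b=-x,\qquad y=b+\tau(\lambda-\mathbf 1),\qquad D=\begin{bmatrix}1+2\tau&-\tau\\-\tau&1+2\tau\end{bmatrix}.$$
While $\lambda>0$, system (4) is the $C^1$ system
$$\tau\dot b=y-Db,\qquad\dot y=-\alpha(b),\tag{20}$$
or equivalently $\tau\ddot b+D\dot b+\alpha(b)=0$. The positive definite, coercive energy $\frac\tau2\|\dot b\|^2+\sum_j\int_0^{b_j}\alpha_j$ has derivative $-\dot b^\top D\dot b$. By LaSalle's principle, the origin of (20) is globally asymptotically stable. In particular, $\lambda$ stays positive for initial states near $(x^\star,\mu^\star)$.

Solutions from $\mathcal Z$ satisfy $b\ge0$ and $y(t)=\int_t^\infty\alpha(b)\ge0$. The time-$t$ maps of (20) are $C^1$ diffeomorphisms onto their images, so preimages of null sets are null.

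*Step 2: Almost every solution follows the leading modes.* Let $L$ be the Jacobian of (20) at the origin, and let $\Gamma=\operatorname{diag}(\alpha_1'(0),\alpha_2'(0))\succeq0$. The eigenvalues of $L$ are the zeros of $\det\Pi(s)$, where
$$\Pi(s)=\tau s^2I+sD+\Gamma .$$
Since $D\succ0$, their largest real part $s_0$ is nonpositive. Split $\mathbb R^4=E_1\oplus E_2$ into the spectral subspaces for $\operatorname{Re}s=s_0$ and $\operatorname{Re}s<s_0$. Choose $\omega>0$ and inner products such that
$$\langle d_1,Ld_1\rangle\ge(s_0-\omega)|d_1|^2\ \text{ on }E_1,\qquad\langle d_2,Ld_2\rangle\le(s_0-5\omega)|d_2|^2\ \text{ on }E_2 .$$

Given $\kappa\in(0,1)$, there is a ball $\mathcal B_\kappa$ about the origin with the following property. If $\dot d=L(t)d$, where each $L(t)$ is an average of Jacobians of (20) at points of $\mathcal B_\kappa$, then
$$|d_2|\le\kappa|d_1|\ \Rightarrow\ \tfrac d{dt}|d_1|\ge(s_0-2\omega)|d_1|,\qquad|d_2|\ge\kappa|d_1|\ \Rightarrow\ \tfrac d{dt}|d_2|\le(s_0-4\omega)|d_2|.$$
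Thus the cone $\mathcal K_\kappa=\{|d_2|\le\kappa|d_1|\}$ is forward invariant. Call a function *fast* if it is $O(e^{(s_0-3\omega)t})$. A nonzero $d$ is fast if and only if it never enters $\mathcal K_\kappa$. This applies to solutions of (20) that stay in $\mathcal B_\kappa$, and to their differences, time derivatives and variations.

Two fast solutions that stay in $\mathcal B_\kappa$ and have the same initial $E_2$-component must therefore coincide. By Fubini's theorem and Step 1, the initial states of all fast solutions form a null set. Every other solution eventually lies in $\mathcal K_\kappa$, for each $\kappa$. So does its derivative, since a fast derivative would integrate to a fast solution.

*Step 3: The case $\Gamma\ne0$.* Suppose a solution $d(t)$ from $\mathcal Z$ is not fast. Along some $t_k\to\infty$, the functions $d(t_k+t)/|d(t_k)|$ converge to $e^{tL}\bar d$ with $0\ne\bar d\in E_1$. Hence the closed, pointed, convex cone
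$$\{d\in E_1:\ e^{tL}d\ge0\text{ for all }t\ge0\}$$
is nontrivial. It is preserved by $(I-L)^{-1}=\int_0^\infty e^{-t}e^{tL}dt$. By Brouwer's theorem, it contains an eigenvector $(b,y)\ge0$ of $L$, whose eigenvalue must be $s_0$. Thus $b\ne0$, $\Pi(s_0)b=0$ and $y=(\tau s_0I+D)b$.

The matrix $\Pi(s)$ is nonsingular for real $s>s_0$ and positive definite for large $s$. So $\Pi(s_0)\succeq0$. There are two cases.

- If $s_0<0$, then $\Pi(s_0)$ has nonnegative diagonal entries and off-diagonal entries $-\tau s_0>0$. It cannot annihilate a nonzero $b\ge0$.
- If $s_0=0$, then $\Gamma b=0$, so $b_j=0$ for some $j$. This gives $y_j=-\tau b_{3-j}<0$.

Both cases are contradictory. All solutions from $\mathcal Z$ are therefore fast, and $\mathcal Z$ is null.

*Step 4: The case $\Gamma=0$, estimate along one trajectory.* Put $e=b-D^{-1}y$. Now $s_0=0$, $E_1=\{e=0\}$ and $E_2=\{y=0\}$, and we may use the norms $\|y\|$ and $\|e\|$. The matrix $D^{-1}$ has diagonal entries $n_1$ and off-diagonal entries $n_2>0$, with $n_1/n_2=2+1/\tau$. Fix $\kappa<\min\{n_2,n_1-n_2\}$ so small that
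$$\vartheta:=\frac{n_1+\kappa}{n_1+n_2-2\kappa}\in(\tfrac12,1).$$
Let $\mathcal Z'\subset\mathcal Z$ consist of the initial states of nonzero solutions that stay in $\mathcal B_\kappa$ and lie, with their derivatives, in $\mathcal K_\kappa$ for all $t\ge0$. Every solution from $\mathcal Z$ that is not fast enters $\mathcal Z'$ at an integer time. It suffices to treat $\mathcal Z'$.

On such a solution, $a=\alpha(b)=-\dot y$ is nonnegative and nonzero. From $\dot b=D^{-1}\dot y+\dot e$ and $\|\dot e\|\le\kappa\|a\|$, we get
$$-\dot b_j\ge(n_1-\kappa)(a_j+\varepsilon a_{3-j})>0,\qquad\varepsilon:=\frac{n_2-\kappa}{n_1-\kappa}\in(0,1).$$
Since $b\ge0$ for all time, it follows that $b>0$.

Let $u_j=-\log a_j$, $\ell=u_1-u_2$ and $\varphi(\ell)=(1+\varepsilon e^\ell)^{-1}$. As $\dot u_j=-\alpha_j'(b_j)\dot b_j/a_j\ge0$,
$$\begin{aligned}(n_1-\kappa)(\alpha_1'+\alpha_2')&\le\varphi(\ell)\dot u_1+\varphi(-\ell)\dot u_2\\&=\big(\varphi(\ell)+\varphi(-\ell)\big)\tfrac d{dt}\min\{u_1,u_2\}+\varphi(|\ell|)\tfrac d{dt}|\ell|.\end{aligned}$$
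Here
$$\varphi(\ell)+\varphi(-\ell)=\frac{2+2\varepsilon\cosh\ell}{1+\varepsilon^2+2\varepsilon\cosh\ell}\le\frac2{1+\varepsilon},\qquad\int_0^\infty\varphi<\infty .$$
Since $a(0)$ is bounded on $\mathcal B_\kappa$, integration gives, uniformly on $\mathcal Z'$,
$$\int_0^t(\alpha_1'+\alpha_2')\le C-\frac{2\log\|a(t)\|_\infty}{n_1+n_2-2\kappa}.\tag{21}$$

*Step 5: Area estimate.* Fix $e_0$. Let $\Sigma=\{y_0:(y_0,e_0)\in\mathcal Z'\}$, and let $\Phi_t(y_0)=y(t)$. By cone invariance, $\Phi_t$ is injective on $\Sigma$ and its Jacobian $\Phi_t'$ is invertible there. Moreover, $\partial e(t)/\partial y_0=S(t)\Phi_t'$ with $\|S(t)\|\le\kappa$. Hence
$$\tfrac d{dt}\Phi_t'=-\operatorname{diag}(\alpha_1',\alpha_2')\,(D^{-1}+S(t))\,\Phi_t'.$$
Liouville's formula and (21) give
$$\det\Phi_t'\ge\exp\Big(-(n_1+\kappa)\int_0^t(\alpha_1'+\alpha_2')\Big)\ge c\,|\dot Y(t)|^{2\vartheta},$$
where $Y=y_1+y_2$ is positive and decreasing.

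Fix $0<\nu<1/\vartheta-1$, so that $2\vartheta(1+\nu)<2$. The sets $\Phi_t(\Sigma)$ lie in one bounded subset of the plane. By change of variables,
$$\int_\Sigma\big(|\dot Y|\,Y^{-1-\nu}\big)^{2\vartheta}dy_0\le C\int_{\Phi_t(\Sigma)}\|y\|^{-2\vartheta(1+\nu)}dy\le C$$
for all $t$. Since $2\vartheta>1$ and $\Sigma$ is bounded, Hölder's inequality and integration in time yield
$$\int_\Sigma\big(Y(t)^{-\nu}-Y(0)^{-\nu}\big)dy_0\le Ct .$$
Consequently $\sum_{i\ge1}2^{-i}i^{-2}\big(Y(2^i)^{-\nu}-Y(0)^{-\nu}\big)$ is finite for almost every $y_0\in\Sigma$. By monotonicity, $Y(t)^{-\nu}=O(t\log^2t)$ for these $y_0$.

In $\mathcal K_\kappa$, the norms $\|b\|$ and $\|y\|$ are comparable, because $\kappa<n_1-n_2$. So $t^q\|x(t)\|\to\infty$ for all $q>1/\nu$. By Fubini's theorem in $e_0$, this holds almost everywhere on $\mathcal Z'$, and hence on $\mathcal Z$. Choosing $\kappa$ and $\nu$ along sequences with $1/\nu\to n_1/n_2$ proves (a).

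For the power function with $\delta>0$, we have $\dot Y\le-cY^{1+\delta}$ on $\mathcal Z'$, so $\|x(t)\|=O(t^{-1/\delta})$. If $1/\delta>2+1/\tau$, part (a) forces $\mathcal Z$ to be null. Finally, a solution that starts near $(x^\star,\mu^\star)$ and is eventually safe lies in $\mathcal Z$ at some integer time. When $\mathcal Z$ is null, such initial states form a null set by Step 1. This completes (b). ∎

## Appendix E. Proof of Theorem 3

It suffices to prove each assertion along a subsequence of an arbitrary admissible sequence with $\delta_k=\theta_k=0$. By Lemmas 1 and 2, only active constraints can be violated, and only after time $T$.

*Step 1: The leading term of the multiplier velocity.* Let $\gamma<\beta$. By (13) and (19), $r$ and $\|\dot\lambda\|$ are $O(\varrho)$, and $\dot\varrho=-(\gamma+O(\tau))\varrho$.

Write $o(\varrho)$ for a term that, for each $\epsilon>0$, is bounded by $\epsilon\varrho$ whenever $k\ge k_\epsilon$ and $t\ge T_\epsilon$. We use the following fact, obtained by differentiating $Z/\varrho$:

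> If $0\le Z\le C\varrho$ and $\dot Z\le\nu_k(-Z+o(\varrho))$, where $\inf_k\nu_k>\gamma$, then $Z=o(\varrho)$.

Define
$$\tilde v=v-\gamma Pb,\qquad\tilde h=h+H^\star Pb,\qquad\tilde\ell=\dot\lambda+\gamma Mb .$$
The coefficients in (15) converge uniformly in $k$, and $\dot b=-\gamma b+o(\varrho)$. Substituting and using (8), we obtain
$$\dot{\tilde v}=-R^\star\tilde v-H^{\star\top}K_i\tilde h-A^\top\tilde\ell+o(\varrho),\qquad\dot{\tilde h}=H^\star\tilde v+o(\varrho),\qquad A\tilde v=o(\varrho).$$
Thus $\tilde\chi=(N^\top\tilde v,\tilde h)$ satisfies $\dot{\tilde\chi}=J\tilde\chi+o(\varrho)$. The fact above gives $\tilde\chi=o(\varrho)$, and so $\tilde v$ and $\tilde h$ are $o(\varrho)$.

Differentiating $\tau\dot\lambda=Gv-\gamma b$ now gives
$$\tau\dot{\tilde\ell}=A\dot{\tilde v}+o(\varrho)=-AA^\top\tilde\ell+o(\varrho).$$
The same fact, with $\nu_k$ of order $1/\tau_k$, gives $\tilde\ell=o(\varrho)$. Therefore
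$$\dot b=-\gamma b-\tau\dot\lambda=-\gamma b+\gamma\tau\big(Mb+o(\varrho)\big).\tag{22}$$

*Step 2: Slow time.* Put $\sigma=\gamma\tau t$ and $u_k(\sigma)=e^{\gamma t}b(t)=e^{\sigma/\tau}b(t)$. Along the exact solution, $\dot b=-\gamma b$ for $t\ge T$. So $\bar u$ exists and is positive, and $u_k(\gamma\tau_kT)\to\bar u$.

By (22), the error $u_k'-Mu_k$ is at most $C\|u_k\|$ for $\sigma\ge\gamma\tau_kT$. It is at most $\epsilon\|u_k\|$ for $\sigma\ge\gamma\tau_kT_\epsilon$ and large $k$. Gronwall's inequality gives, for every $\sigma_1>0$,
$$\sup_{\gamma\tau_kT\le\sigma\le\sigma_1}\|u_k(\sigma)-e^{\sigma M}\bar u\|\to0.\tag{23}$$

If $\sigma_1<\sigma_-$, no violation occurs up to slow time $\sigma_1$. Afterwards $\varrho$ decreases, so $\mathcal V\le Ce^{-\sigma_1/\tau}$. If instead $e^{\sigma_1M}\bar u$ has a negative entry, then $\mathcal V\ge ce^{-\sigma_1/\tau}$. This proves (9). Since $\sigma_->0$ for every possible limit $\bar u$, it also proves the first assertion of (a).

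*Step 3: Exact safety.* If $|\mathcal A|=1$, then $\varrho>0$ prevents $b$ from changing sign.

Suppose the off-diagonal entries of $M$ are positive. By (23), $u_k>0$ up to some fixed slow time. At a first later time where a component $u_{k,j}$ vanishes, we have $u_k\ge0$ and $u_k\ne0$. For large $k$,
$$u_{k,j}'\ge\big(\min_{i\ne j}M_{ji}-\epsilon\big)\|u_k\|_\infty>0,$$
which is impossible at a first zero. This completes (a).

Under the last hypothesis of (b), take a circular cone about the positive eigenvector, so narrow that its nonzero points are positive. By the spectral gap, this cone is invariant under $u'=Mu+e$ whenever $\|e\|\le\epsilon\|u\|$ with $\epsilon$ small. The vector $\bar u$ has positive inner product with the eigenvector, so $e^{\sigma M}\bar u$ reaches the interior of the cone. It is positive until then because $\sigma_-=\infty$. By (23), the same holds for $u_k$, which therefore stays positive.

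*Step 4: The case $\gamma\ge\beta$.* Fix $\beta'\in(0,\beta)$. Lemma 2 and (15) give $\dot b_j\ge-\gamma b_j-C\tau e^{-\beta't}$ for $t\ge T$. Hence
$$b_j(t)\ge ce^{-\gamma t}-C\tau e^{-\beta't}.$$
A violation at time $t$ requires $e^{-(\gamma-\beta')t}\le C\tau$. Its size is then at most $C\tau^{\gamma/(\gamma-\beta')}$. Taking $\beta'$ close to $\beta$ proves (c). ∎

## Appendix F. Proof of Theorem 4

If the theorem fails with $c=1/k$ and $C=k$ for every $k$, the offending solutions form an admissible sequence with $\delta_k=0$ and $\theta_k=\sqrt{\tau_k}$. Apply Lemmas 1 and 2 with $\beta_1\in(\beta',\beta)$. They give the exponential bound with a constant independent of $k$. They also give strict safety on $[0,T]$, and afterwards for the inactive constraints.

For $j\in\mathcal A$, $t\ge T$ and large $k$, (13) and (15) give
$$\dot b_j\ge-\gamma b_j+(\sqrt\tau-K\tau)\,r\ge-\gamma b_j .$$
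Hence $b_j(t)\ge e^{-\gamma(t-T)}b_j(T)>0$, a contradiction. ∎
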